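# Ranking Large Language Models via Coupled Generation without Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled generation lets several large language models respond to a prompt using the same random seed. Similar models then tend to give identical responses, which makes them cheaper to compare. However, coupling can also change which model wins a pairwise comparison. In this work, we ask whether a better sampler can keep the first effect and avoid the second, and we determine the trade-off between the two. Suppose there are $N$ possible responses and the sampler may shift the win margin of any two models by at most $\eta$. We show that the best probability of identical responses that can be guaranteed for models at total variation distance $\delta\le 1/2$ is $\max\{\eta,1/N\}^{\Theta(\delta)}$, up to a constant factor. In particular, under any sampler that never reverses a winner, some pairs of close models agree with probability exponentially small in the response length. The upper bound follows from global hypercontractivity. The matching sampler moves probability between responses through uncorrelated fair bets, and it can also be run on top of any existing coupled sampler to reduce its bias.

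## 1 Introduction

Large language models (LLMs) sample their responses, so any comparison between two of them is partly decided by chance. Corvelo Benz et al. [1] proposed to control for this by giving all models the same noise, using the Gumbel-Max sampler. On benchmark datasets, this leaves expected scores unchanged and can greatly reduce the number of samples needed. On pairwise comparisons, they found that it can change win-rates and even the ranking of three models.

Their example of a changed ranking works through ties. The scores in it are binary and, as they observe, wins minus losses is unaffected. With three levels of quality, even the winner between two models can change. To see this, consider a prompt with a good, a mediocre and a poor response, each a single token. The first model gives the good response with probability $3/10$, and the second gives the mediocre response with probability $1/2$. Otherwise, each gives the poor response. Under independent generation, the second model wins, by $35\%$ of the comparisons to $30\%$. Under the Gumbel-Max sampler, both responses are poor with probability $1/(1+3/7+1)=7/17$. The second model then wins only $7/10-7/17\approx 28.8\%$ of the comparisons, and the first model comes out ahead.

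Thus, an evaluator who cares about how the models compare when run independently cannot use this sampler as a drop-in replacement. But the evaluator is free to choose the sampler. Is there one that makes similar models agree and leaves the outcome of every comparison intact?

**Our contributions.** We first show that a sampler never reverses a winner if and only if a certain covariance matrix is symmetric for every pair of models. We then show that this symmetry has a price, even when it only holds approximately. If margins move by at most $\eta$, some pair of models at distance at most $\delta$ agrees with probability at most $3\lambda^{\delta/78}$, where $\lambda=\max\{\eta,1/N\}$. Finally, for every $\varepsilon>0$, we construct a sampler that meets the same constraint and has agreement at least $(1-\varepsilon)\lambda^{C\delta}$, where $C$ depends only on $\varepsilon$.

**Related work.** Making samples from nearby distributions agree using only shared noise is known as correlated sampling. Without any constraint on margins, one can guarantee agreement $(1-\delta)/(1+\delta)$ for every $N$ [2–4]. This is essentially optimal [5], and the Gumbel-Max sampler attains it [6]. Besides [1], the work closest to ours is [7], which estimates the win probability under independent generation from coupled calls by means of crossed comparisons. That work changes the estimator. We keep the usual protocol, in which each model submits one response, and optimize over the sampler. We are not aware of earlier upper or lower bounds for this problem. Appendix A discusses further work and the origin of our tools.

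## 2 A Model for Coupled Pairwise Comparisons

Fix a prompt, and let $[N]$, with $N\ge2$, be the set of possible responses. For responses of $K$ tokens from a vocabulary $V$, we have $N=|V|^K$. We identify a model with its distribution $p$ over responses.

A *sampler* consists of a noise variable $U$ and a function $f$ such that $X_p=f(p,U)$ has distribution $p$, for every $p$. All models share $U$. This covers coupled autoregressive generation [1] under any sampling mechanism, as well as samplers that inspect the whole distribution. An example of the latter is the Gumbel-Max sampler over responses, $X_p=\arg\max_i\{\log p_i+U_i\}$ with independent standard Gumbel variables $U_i$. It satisfies [6]

$$P[X_p=X_q]\ \ge\ \frac{1-\mathrm{TV}(p,q)}{1+\mathrm{TV}(p,q)},\tag{1}$$

where $\mathrm{TV}$ denotes the total variation distance.

Given a score $R:[N]\to\mathbb R$, the *margin* of $p$ over $q$ is its probability of winning minus its probability of losing. Under coupled and independent generation, respectively, it equals

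$$M(p,q,R)=\mathbb E\,\mathrm{sgn}\big(R(X_p)-R(X_q)\big),\qquad M_{\rm ind}(p,q,R)=\sum_{i,j}p_iq_j\,\mathrm{sgn}\big(R(i)-R(j)\big).$$

If a tie counts as half a win, the win-rate is $(1+M)/2$. We measure a sampler by its *bias* and its *agreement*:

$$\sup_{p,q,R}|M-M_{\rm ind}|\qquad\text{and}\qquad A(\delta)=\inf_{\mathrm{TV}(p,q)\le\delta}P[X_p=X_q].$$

Agreement is useful because identical responses need no judge. Moreover, for every score with values in $[0,1]$, the variance of $R(X_p)-R(X_q)$ is at most $P[X_p\ne X_q]$.

As in [1], we also allow the score to be random and independent of $U$, for example because users differ. Margins are then averaged over the score. The following proposition characterizes the samplers that never reverse a winner (all proofs are in Appendix C).

**Proposition 1.** *For any sampler, the following are equivalent:*

1. *Its bias is zero.*
2. *For all $p,q$, the matrix $\Gamma_{ij}=P[X_p=i,X_q=j]-p_iq_j$ is symmetric.*
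3. *There is no pair of models and random score whose coupled and independent margins have strictly opposite signs.*

We call such a sampler *faithful*. A faithful sampler preserves every ranking computed from margins, for any number of models.

## 3 Limits of samplers with small bias

In this section, we show that small bias rules out any guarantee like Eq. 1.

**Proposition 2.** *Let $0\le\eta\le1/2$, $0<\delta\le1/2$ and $\lambda=\max\{\eta,1/N\}$. For every sampler with bias at most $\eta$, there are models $p,q$ with $\mathrm{TV}(p,q)\le\delta$ and*

$$P[X_p=X_q]\le 3\lambda^{\delta/78}.$$

*If $N\ge8$, there is also a binary score for which coupling removes at most a fraction $6\lambda^{\delta/78}$ of the (positive) variance that their score difference has under independent generation.*

To see the idea, consider models that are uniform over $n$ responses, with one response supplied by each of $n$ players. For fixed noise, the sampler is a lottery among the players. Faithfulness forces every coalition to win with its proportional probability, almost regardless of the noise and of what the other players supply. Hence, no small set of inputs can make any player a likely winner. A lottery with this property must be sensitive to changes in a small fraction of its inputs.

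For a faithful sampler and $N=|V|^K$, the bound reads $3|V|^{-K\delta/78}$. Constant agreement can therefore be guaranteed only up to distance $O(1/(K\log|V|))$.

## 4 Samplers with optimal agreement

In this section, we match Proposition 2. We think of probability as money held in *accounts*, each labeled by a response. All models see the same finite, ordered set of accounts, which may grow with the noise. Each model has its own nonnegative balances, and model $p$ starts with $p_i$ in an account labeled $i$. Money may be moved freely between accounts with the same label.

In a *fair step*, fresh shared noise is drawn and, for each pair of accounts $a<b$, model $p$ moves a signed amount $\varphi_{ab}(p)$ from $b$ to $a$. Balances must remain nonnegative. Conditionally on the past, we require for all $p,q$ that

$$\mathbb E\,\varphi_{ab}(p)=0,\qquad \mathbb E\,\varphi_{ab}(p)\varphi_{ab}(q)\ge0,\qquad \mathbb E\,\varphi_{ab}(p)\varphi_{cd}(q)=0\ \text{ if }(a,b)\ne(c,d).\tag{2}$$

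**Proposition 3.** *Suppose that, after an almost surely finite number of fair steps, each model holds all its money in one account, and let $X_p$ be the label of that account. Then this defines a faithful sampler, and $P[X_p=X_q]\ge\sum_ip_iq_i$.*

The simplest example is a knockout tournament among the responses. However, a response that only one model supports can eliminate a response they share, so discrepancies can multiply from round to round.

Our sampler avoids this by using a *banker*, a single account that takes the other side of every bet. A banker with balance $s$ can afford to replace a distribution by about $s^{-2}$ equal *tickets*, and nearby models receive mostly the same tickets. The main difficulty is to obtain a rich banker on whom both models agree. We do so in phases, each of which uses a banker holding $2^{-L/2}$ to produce one holding $2^{-L/4}$. Appendix B gives the full definition.

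**Proposition 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $N$ and all integers $m\ge2$, there is a sampler of the form in Proposition 3 such that*

$$P[X_p=X_q]\ge(1-\varepsilon)\,m^{-C\delta}$$

*whenever $\mathrm{TV}(p,q)\le\delta\le1/2$ and each of $p,q$ is supported on at most $m$ responses.*

Since this bound depends only on the size of the supports, we can use it to repair any other sampler. Run that sampler with $m$ independent shared seeds, and then apply Proposition 4 to the empirical distribution of each model's $m$ responses.

**Proposition 5.** *For every $\varepsilon\in(0,1)$, the above procedure gives a sampler with bias at most $2/m$ and the following guarantee. If two models disagree with probability $\delta'\le2/3$ under the original sampler, they agree with probability at least $(1-\varepsilon)m^{-C\delta'}$ under the new one, where $C$ depends only on $\varepsilon$.*

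Together, these results determine the trade-off between bias and agreement.

**Proposition 6.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $N\ge2$, $0\le\eta\le1/2$ and $0<\delta\le1/2$,*

$$(1-\varepsilon)\lambda^{C\delta}\ \le\ \sup_{\text{bias}\,\le\,\eta}A(\delta)\ \le\ 3\lambda^{\delta/78},\qquad \lambda=\max\{\eta,1/N\}.$$

*One sampler attains the lower bound for all $\delta$ simultaneously.*

In particular, the best faithful agreement tends to one if $\delta\log N\to0$ and to zero if $\delta\log N\to\infty$. Further, for small $\delta$ and sufficiently large $N$, the least bias compatible with agreement $1/2$ is $e^{-\Theta(1/\delta)}$.

## 5 Discussion and Limitations

**Model assumptions.** Proposition 2 relies on a model's response not depending on its opponent. A coupling tailored to one pair escapes it. For example, put mass $(p_iq_j-p_jq_i)_+$ on each $(i,j)$ with $i\ne j$, and mass $\sum_j\min\{p_iq_j,p_jq_i\}$ on $(i,i)$, in the manner of a Metropolis swap. This coupling preserves all margins and disagrees with probability $\mathrm{TV}(p\otimes q,q\otimes p)\le2\delta$. Estimators that combine several comparisons, as in [7], are also outside our model.

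**Practical considerations.** Proposition 5 needs only $m$ generations per model. However, the constant $C$ in our proof is enormous, so the construction should be read as an existence result. Finding the sharp constant in the exponent remains open.

**Evaluation.** Our bounds concern the worst case, and we have not conducted experiments. We have also taken the independent margin as the target. An evaluator who prefers the counterfactual reading of the coupled margin, as advocated in [1], need not regard the difference as an error.

## 6 Conclusions

We have shown that the change in rankings under coupled generation is not peculiar to the Gumbel-Max sampler. Every sampler whose agreement on nearby models stays bounded away from zero as responses grow must reverse some comparison. We have also determined, up to constants in the exponent, how much agreement can be kept at each level of bias.

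## A FURTHER RELATED WORK

The causal reading of the Gumbel-Max sampler is due to Oberst and Sontag [8]. Lorberbom et al. [9] optimize over samplers, with the aim of reducing variance. Zhang et al. [10] use identical responses to save calls to a scalar judge, and they note that a pairwise judge defines a quantity that can depend on the coupling.

Lemma 1 below is a form of the global hypercontractive inequality of Keevash et al. [11]. We include a short proof by tensorization, a strategy also used in [12], to fix the constants. The duels in our sampler are the basic step of pivotal sampling and dependent rounding [13, 14].

## B FORMAL DEFINITION OF THE SAMPLER

**Parameters.** Fix $\varepsilon<1/14$, $\Lambda=2^{801}$ and $B=3200\Lambda^4$. Let $L_0$ be a power of two that is sufficiently large in terms of $\varepsilon$. In particular, we require $\sum_{L\ge L_0}2^{-L/30}\le\varepsilon^2$. Let $L_1$ be the least power of two that is at least $\max\{L_0,4\log_2m\}$.

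A *portion* of size $\mu$ is a set of accounts, one per response $i$, with balances $\mu p_i$. Each model first divides its money into:

- an opening portion of size $\varepsilon$;
- a portion of size $2^{-L/20}$ for each $L=L_1,L_1/2,\dots,L_0$;
- a closing portion with the remainder, whose size is at least $1-2\varepsilon$.

A model may *fail* at several points below. It then makes no transfers until the very last merge.

**Merging.** In a *duel* between accounts $a<b$ with balances $u,v$, we draw a fresh uniform $\xi\in[0,1]$. Account $a$ takes both balances if $\xi(u+v)<u$, and otherwise $b$ does. To *merge* a set of accounts, we go through all pairs of accounts in lexicographic order, and a model takes part in the duels within its own set. At most one account in the set keeps a positive balance. This survivor depends only on the noise, the set and the ratios of the balances.

**Ticketing.** This operation takes a portion of size $\mu$, a banker holding at least $s$, and a rate $n$ with $\mu/n\le s/2$. Draw independent Poisson processes $\Pi_1,\dots,\Pi_N$ of rate $n$ on $[0,1]$. Each point of $\Pi_i$ becomes a new account labeled $i$, called a *ticket*, and it *belongs to* $p$ if it lies in $[0,p_i]$. The new tickets are ordered by label and then by position.

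Lay the intervals $[0,p_1],\dots,[0,p_N]$ end to end and, for $\tau\in[0,1]$, let

$$D(\tau)=\frac{\mu}{n}\big(\#\{\text{tickets of $p$ up to time }\tau\}-n\tau\big).$$

Stop $D$ when $|D|\ge s/2$. The banker pays account $i$ of the portion the increment of the stopped process over the $i$-th interval. If $D$ was stopped, the model fails. Otherwise, the portion holds exactly $\mu/n$ for each ticket of $p$, and it hands this money to the tickets.

**Opening.** Each model draws a response $i$ using the Gumbel-Max sampler. Its first banker is account $i$ of the opening portion. It fails if $\varepsilon p_i<2^{-L_1/2}$.

**Phase $L$, for $L=L_1,L_1/2,\dots,L_0$.** We run one copy of the phase, with independent noise, for each account that exists at its start. A model takes part only in the copy indexed by its current banker.

First, apply ticketing to the portion of the phase, with $\mu=2^{-L/20}$, $s=2^{-L/2}$ and $n=2^{1.1L}$. Define

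$$n_0=n,\qquad r_t=\lfloor n_t/(100B)\rfloor,\qquad n_{t+1}=(n_t-r_tB)/2 .$$

For $t\le L$, we have $n_t\ge0.495^Ln\ge2^{L/12}$ and hence $r_t\ge n_t/(200B)$.

The tickets now move down a binary tree of *classes* $v\in\{\pm1\}^t$, starting at the root. For each model, all its tickets in class $v$ have the same balance $w_v$. For $t=0,\dots,L-1$ and each class $v$ at depth $t$, do the following.

1. Independently place each ticket of the class in one of $r_t$ *buckets*, with probability $B/n_t$ for each bucket. With the remaining probability, the ticket *stays*. Each model merges its tickets within each bucket. If it had at least $B/2$ tickets there, the survivor is one of its *lenders*.

2. Draw independent uniform signs $x_i$ for the staying tickets and $y_j$ for the tickets in buckets. Each model computes
$$\theta_v=\mathrm{clip}_{[-1,1]}\Big(\frac{\Lambda}{\sqrt{r_t}}\sum_{\text{lenders }j}y_j\Big),\qquad \theta_{v,j}=\mathbb E[\theta_v\mid y_{\le j}]-\mathbb E[\theta_v\mid y_{<j}],$$
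where the expectations are over the signs $y$ only. It also forms the running sum of the $x_i$ over its staying tickets. It sets $a_i=1$ if all partial sums before $i$ are smaller than $\Lambda\sqrt{n_t}$ in absolute value, and $a_i=0$ otherwise.

3. Each lender $j$ of the model pays each of its staying tickets $i$ the signed amount
$$0.9\,w_v\,a_i\,x_i\,\theta_{v,j}.\tag{3}$$

4. Staying ticket $i$ joins class $(v,x_i)$. In each new class, each model lowers the balances of its tickets to their minimum. The excess goes to idle accounts with the same labels.

Finally, each model draws a leaf $\ell\in\{\pm1\}^L$ using the Gumbel-Max sampler, with fresh shared noise, from the distribution

$$\pi_p(\ell)=\prod_{t=0}^{L-1}\frac{1+\ell_{t+1}\sin(\frac{\pi}{2}\theta_{\ell_1\dots\ell_t})}{2}.$$

Tickets receive independent uniform priorities. The model's *nominee* is its ticket of least priority in class $\ell$. The model fails if there is no such ticket or if the nominee holds less than $2^{-L/4}$. Otherwise, the nominee becomes its banker.

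**Closing.** Again using one copy for each possible banker, apply ticketing to the closing portion with $s=2^{-L_0/4}$ and $n=2^{L_0}$. Each model merges the resulting tickets. In a last merge, every model merges all its accounts, and it outputs the label of the survivor.

## C PROOFS

### C.1 Proof of Proposition 1

We have $M-M_{\rm ind}=\sum_{i,j}\Gamma_{ij}\,\mathrm{sgn}(R(i)-R(j))$, so (2) implies (1). Conversely, take an injective score under which $i$ and $j$ are adjacent, and exchange their scores. The sum changes by $\pm2(\Gamma_{ij}-\Gamma_{ji})$, so (1) implies (2).

Clearly, (1) implies (3). Suppose that (1) fails for some $p,q,R$. Then $p\neq q$. Let $c=(M+M_{\rm ind})/2$. A binary score has the same margin under every coupling, and we can choose one whose margin $d=\pm\mathrm{TV}(p,q)$ satisfies $cd\le0$. Use $R$ with probability $t=|d|/(|c|+|d|)>0$ and the binary score otherwise. Since $tc+(1-t)d=0$, the two margins are $\pm t(M-M_{\rm ind})/2$. Hence (3) fails. ∎

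### C.2 Proof of Proposition 2

Let $\Omega$ be a finite set and let $y$ be uniform on $\Omega^n$. We use the Efron–Stein decomposition $h=\sum_{A\subseteq[n]}h^A$, in which $h^A$ depends only on $y_A$ and has mean zero in each of these coordinates. The noise operator $\mathcal T_\rho h=\sum_A\rho^{|A|}h^A$ averages $h$ over resampling each coordinate with probability $1-\rho$. Define

$$\mathcal L_Sh=\sum_{A\supseteq S}h^A,\qquad I_S(h)=\mathbb E\big[|\mathcal L_Sh|^2\mid y_S\big]=\sum_{A\supseteq S}\mathbb E\big[|h^A|^2\mid y_S\big].$$

**Lemma 1.** *For every $h$ with values in a Euclidean space, $\mathbb E|\mathcal T_{2/5}h|^4\le\sum_S4^{-|S|}\,\mathbb E\,I_S(h)^2$.*

*Proof.* Let $\rho=2/5$. For $n=1$, write $h=u+d$ with $u=\mathbb Eh$. Then $|u+\rho d|^2=|u|^2+w$, where $\mathbb Ew=\rho^2\mathbb E|d|^2$ and $w^2\le8\rho^2|u|^2|d|^2+2\rho^4|d|^4$. Therefore,

$$\mathbb E|u+\rho d|^4\le|u|^4+10\rho^2|u|^2\mathbb E|d|^2+2\rho^4\mathbb E|d|^4\le(\mathbb E|h|^2)^2+\tfrac14\mathbb E|d|^4 .$$

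For general $n$, let $\mathcal T'$ be the noise operator on the first $n-1$ coordinates. The case $n=1$ gives

$$\mathbb E_{y_n}|\mathcal T_\rho h|^4\le\big(\mathbb E_{y_n}|\mathcal T'h|^2\big)^2+\tfrac14\mathbb E_{y_n}|\mathcal T'\mathcal L_{\{n\}}h|^4 .$$

For the first term, apply the induction hypothesis to $h$ viewed as a function of $y_{<n}$ with values in the $L^2$ space of functions of $y_n$. This yields the sets $S\not\ni n$. For the second term, apply it to $\mathcal L_{\{n\}}h$ for each fixed $y_n$. This yields the sets $S\ni n$. ∎

Now let $n=\lfloor N^{1/3}\rfloor$, $\Omega=[n^2]$ and $\zeta=\eta+1/n$. Regard $[n]\times\Omega$ as a subset of the responses, and let $p_y$ be uniform on $\{(k,y_k):k\in[n]\}$. Define

$$F_k=\mathbf 1\{X_{p_y}=(k,y_k)\},\qquad G_k=F_k-1/n.$$

Decompositions and the quantities $I_S$ are taken in $y$ for fixed $U$, while $\mathbb E$ also averages over $U$. Note that $\sum_kF_k=1$, and that $F_k$ has mean $1/n$ over $U$ for every $y$.

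**Step 1: the consequence of small bias.** Fix $D\subseteq[n]$, write $F_D=\sum_{k\in D}F_k$, and define $G_D$ likewise. Obtain $y'$ from $y$ by resampling the coordinates in $D$. With probability at least $1-1/n$, all of them change.

In that case, give score $2$ to the responses $(k,y_k)$ with $k\in D$, score $1$ to the responses $(k,y'_k)$ with $k\in D$, and score $0$ to the rest. Each of $p_y,p_{y'}$ has a positive score with probability $|D|/n$. Hence, under any coupling, the margin of $p_y$ over $p_{y'}$ is the probability that both scores are positive. The bound on the bias then gives $\mathbb E_U[F_D(y)F_D(y')]\le(|D|/n)^2+\eta$. Averaging over $y,y'$, we get

$$\sum_{T\cap D=\emptyset}\mathbb E(G_D^T)^2=\mathbb E[G_D(y)G_D(y')]\le\zeta .$$

Next, average over a uniformly random $D$. It misses $T$ with probability $2^{-|T|}$, and it then contains each $k\notin T$ independently with probability $1/2$. Since $\sum_kG_k^T=0$, we obtain

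$$\sum_T2^{-|T|}\,\mathbb E\,e_T\le4\zeta,\qquad\text{where}\quad e_T=\Big(\sum_{k\in T}G_k^T\Big)^2+\sum_{k\notin T}(G_k^T)^2.\tag{4}$$

**Step 2: few coordinates cannot predict the output.** Let $P_k(S')=\mathbb E[F_k\mid y_{S'},U]$. For $S'\subseteq S$ and $W=S\cup\{k\}$,

$$P_k(S')\le\sum_{l\in W}P_l(S')=\frac{|W|}{n}+\sum_{T\subseteq S'}\sum_{l\in W}G_l^T\le2^{|S|+1}\Big(\frac1n+\sum_{T\subseteq S}\sqrt{e_T}\Big).\tag{5}$$

The last inequality holds because $|\sum_{l\in W}G_l^T|\le(1+|W\setminus T|)\sqrt{e_T}$ and $|S|+2\le2^{|S|+1}$.

Further, $\mathcal L_SF_k$ is a signed sum, over $S'\subseteq S$, of the averages of $F_k$ over the coordinates in $S\setminus S'$. These averages lie in $[0,1]$, so the Cauchy–Schwarz inequality gives

$$I_S(F_k)\le2^{|S|}\sum_{S'\subseteq S}P_k(S'),\qquad\text{and hence}\qquad\sum_kI_S(F_k)\le4^{|S|}.\tag{6}$$

Let $h_k=\mathcal T_{1/2}F_k$. Then $I_S(h_k)\le4^{-|S|}I_S(F_k)\le\max_{S'\subseteq S}P_k(S')$, which is at most the right-hand side of Eq. 5.

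**Step 3: fourth moments.** Define

$$J_T=\sum_{S\supseteq T}2^{-|S\setminus T|}\sum_k\mathbb E[I_S(h_k)\mid y_T,U]=\sum_k\sum_{A\supseteq T}(3/2)^{|A\setminus T|}\,4^{-|A|}\,\mathbb E[(F_k^A)^2\mid y_T,U].$$

By Eq. 6, we have $0\le J_T\le4^{-|T|}\sum_kI_T(F_k)\le1$. Consequently,

$$\sum_T\mathbb EJ_T^2\le\sum_T\mathbb EJ_T=\sum_{k,A}(5/8)^{|A|}\,\mathbb E(F_k^A)^2\le1.$$

Apply Lemma 1 to each $h_k$, and bound one of the two factors $I_S(h_k)$ using Step 2. By the Cauchy–Schwarz inequality and Eq. 4,

$$\sum_k\mathbb E(\mathcal T_{1/5}F_k)^4\le\frac2n\mathbb EJ_\emptyset+2\sum_T2^{-|T|}\,\mathbb E[\sqrt{e_T}\,J_T]\le\frac2n+4\sqrt\zeta\le6\sqrt\zeta .$$

**Step 4: agreement.** Let $\Phi(\rho)=\sum_k\mathbb E[F_k\,\mathcal T_\rho F_k]$. Hölder's inequality gives $\Phi(1/5)\le(36\zeta)^{1/8}$. Moreover, $\Phi(\rho)=\sum_dw_d\rho^d$ for nonnegative weights $w_d$ that sum to one. Since $(1-\delta/2)^d\le(5^{-d})^{\delta/(2\ln5)}$, Jensen's inequality yields

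$$\Phi(1-\delta/2)\le\min\{1,36\zeta\}^{\delta/(16\ln5)}\le(36\zeta)^{\delta/26}.$$

Obtain $y'$ by resampling each coordinate of $y$ with probability $\delta/2$. The average probability that $p_y$ and $p_{y'}$ agree is at most $\Phi(1-\delta/2)$. By Markov's inequality, $\mathrm{TV}(p_y,p_{y'})\le\delta$ with probability at least $1/2$. Hence, some pair at distance at most $\delta$ agrees with probability $a\le2(36\zeta)^{\delta/26}$. Since $\zeta\le3\lambda^{1/3}$, we conclude that $a\le3\lambda^{\delta/78}$.

Finally, draw a binary score uniformly at random. For this pair, coupling reduces the variance of the score difference by at most $a/2$ on average. The variance under independent generation has average $(1-1/n)/2$, which is at least $1/4$ if $N\ge8$. Scores with zero independent variance have zero reduction. Thus, some score with positive variance has a relative reduction of at most $2a$. ∎

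### C.3 Proof of Proposition 3

Let $Z_p\in\mathbb R^N$ record the total balance of model $p$ under each label. This is a bounded martingale that starts at $p$ and ends at the indicator vector of $X_p$. Hence $X_p\sim p$, and $\Gamma$ is the sum over all steps of $\mathbb E[\Delta Z_p\,\Delta Z_q^\top]$.

Let $\mathbf e_a$ be the indicator vector of the label of account $a$. By Eq. 2, the conditional expectation of $\Delta Z_p\,\Delta Z_q^\top$ given the past is a nonnegative combination of the matrices $(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top$. Thus, $\Gamma$ is symmetric and has nonnegative trace. Symmetry gives faithfulness by Proposition 1, and the trace gives the inequality. ∎

### C.4 Proof of Proposition 4

We analyze the sampler in Appendix B.

**Step 1: all steps are fair.** In a duel, the transfer has mean zero and is nonincreasing in $\xi$. Two such functions have nonnegative covariance, so Eq. 2 holds.

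In ticketing, the banker pays at most $s/2+\mu/n\le s$, and account $i$ loses at most $\mu p_i$. Given $\Pi_1,\dots,\Pi_{i-1}$, the payment to account $i$ is $\mu/n$ times the compensated process $\Pi_i$ at a bounded stopping time $\tau$. It has conditional mean zero, so it is uncorrelated with the earlier payments of every model. For two models with stopping times $\tau$ and $\tau'$, the payments to account $i$ have covariance $(\mu^2/n)\,\mathbb E\min\{\tau,\tau'\}\ge0$. Thus Eq. 2 holds. Moreover, Doob's inequality gives

$$P[\text{ticketing fails}]\le4\mu^2/(ns^2).\tag{7}$$

It remains to consider Eq. 3. Since $\theta_v$ is odd in $y$, we have $\sum_j\theta_{v,j}=\theta_v$. Since it is nondecreasing and Lipschitz, $\theta_{v,j}$ equals $y_j$ times a function of $y_{<j}$ with values in $[0,\Lambda/\sqrt{r_t}]$. Each payment therefore has the form $(\alpha_ix_i)(\beta_jy_j)$, where $\alpha_i\ge0$ depends only on $x_{<i}$ and $\beta_j\ge0$ depends only on $y_{<j}$. This implies Eq. 2.

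Staying ticket $i$ ends with the balance

$$w_v(1+0.9\,a_ix_i\theta_v)\ge0.1\,w_v.\tag{8}$$

Since $|\sum_ia_ix_i|\le2\Lambda\sqrt{n_t}$, a lender pays at most $2\Lambda^2\sqrt{200B}\,w_v=Bw_v/2$, which it can afford. Hence Proposition 3 applies.

In Steps 2 and 3, we fix a phase $L$. Classes, lenders, the values $\theta_v$ and nominees do not depend on the sizes of the balances, so we regard them as defined even if ticketing fails. By the marking theorem for Poisson processes, the tickets that end in different buckets or leaves form independent Poisson processes. In particular:

- A model has a Poisson number of tickets in each bucket, with mean $B$.
- The pairs $(\theta_v(p),\theta_v(q))$ are independent across classes $v$.
- A model has a Poisson number of tickets in a class at depth $t$, with mean $n_t$. The tickets in that class are independent of all $\theta_v$ at smaller depths.

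**Step 2: a phase rarely fails.** For one model, we may equivalently draw each $\ell_{t+1}$ right after level $t$ has been processed. Let $v$ be the class at depth $t$ on the resulting path. By Chebyshev's inequality, except with probability $(L+1)2^{-L/12}$, each such class with $t<L$ contains at most $2n_t$ tickets of the model and the leaf contains at least one.

Call level $t$ *undecided* if $|\theta_v|<1$. The sum that defines $\theta_v$ has one term per bucket. These $r_t$ terms are independent and symmetric, take values in $\{0,\pm1\}$, and have variance $P[\mathrm{Poisson}(B)\ge B/2]\ge1/2$. By the central limit theorem, for large $L_0$, a level is undecided with probability at most $2/\Lambda$, conditionally on the path so far and the earlier values of $\theta$.

Call level $t$ *interrupted* if $v$ contains at most $2n_t$ tickets of the model and some $a_i$ is zero. By Kolmogorov's inequality, this has probability at most $2/\Lambda^2$, conditionally on all earlier levels.

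A union bound over sets of levels shows that each of these two types occurs at least $L/400$ times with probability at most $2^L(2/\Lambda)^{L/400}=2^{-L}$.

Outside the above events, all but at most $L/200$ levels have $|\theta_v|=1$ and all $a_i=1$. At such a level, $\ell_{t+1}=\theta_v$, and Eq. 8 multiplies the balance along the path by $1.9$. At the other levels, it multiplies it by at least $0.1$. If ticketing succeeds, the nominee therefore holds at least

$$\frac\mu n\,1.9^L\,19^{-L/200}\ge2^{-1.15L}\,2^{0.9L}=2^{-L/4}.$$

Including Eq. 7, the phase fails with probability at most

$$4\cdot2^{-L/5}+(L+1)2^{-L/12}+2\cdot2^{-L}\le\tfrac12\,2^{-L/15}.\tag{9}$$

**Step 3: nearby models tend to have the same nominee.** Suppose that $p$ and $q$ enter the phase with the same banker. Suppose also that $\mathrm{TV}(p,q)\le\delta\le\delta_0$, where $\delta_0>0$ is sufficiently small in terms of $\varepsilon$.

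A bucket contains a ticket that belongs to exactly one model with probability at most $2\delta B$. Otherwise, it contributes the same term to both sums in the definition of $\theta_v$. The differences between the two contributions are independent across buckets, have mean zero and are bounded by $2$. Hence,

$$\mathbb E\big(\theta_v(p)-\theta_v(q)\big)^2\le C_1\delta,\qquad C_1=8\Lambda^2B .$$

For $\theta,\theta'\in[-1,1]$, we have

$$\frac12\sum_{\sigma=\pm1}\sqrt{\big(1+\sigma\sin\tfrac\pi2\theta\big)\big(1+\sigma\sin\tfrac\pi2\theta'\big)}=\cos\tfrac\pi4(\theta-\theta')\ge1-(\theta-\theta')^2 .$$

Let $H=\sum_\ell\sqrt{\pi_p(\ell)\pi_q(\ell)}$ and $z=4C_1\delta L$. Induction from the leaves, using independence across classes, gives $\mathbb EH\ge(1-C_1\delta)^L\ge e^{-z/2}$. Since $\mathrm{TV}(\pi_p,\pi_q)\le\sqrt{1-H^2}$, Jensen's inequality gives

$$\mathbb E\,\mathrm{TV}(\pi_p,\pi_q)\le d:=\sqrt{1-e^{-z}}\le\sqrt z.$$

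By Eq. 1 and convexity, the models choose the same leaf with probability at least

$$\frac{1-d}{1+d}=\frac{e^{-z}}{(1+d)^2}\ge e^{-z-2\sqrt z}.$$

The contents of this leaf are independent of its choice. If it contains a ticket of either model, the one of least priority belongs to both with probability at least $(1-\delta)/(1+\delta)$. Hence, the nominees coincide or are both absent with probability at least

$$\gamma_L=\exp\big(-C_2(\delta L+\sqrt{\delta L})\big),$$

where $C_2$ is an absolute constant. For small $\delta_0$, we have $\gamma_L\ge2^{-L/30}$ for all $L\ge1$. By Eq. 9, both models complete the phase with the same banker with probability at least

$$\gamma_L-2^{-L/15}\ge(1-2^{-L/30})\,\gamma_L.\tag{10}$$

**Step 4: combining the phases.** Assume also that $2\delta_02^{L_0}\le\varepsilon$. In the opening, each model fails with probability at most $m2^{-L_1/2}/\varepsilon\le2^{-L_1/4}/\varepsilon\le\varepsilon$. By Eq. 1, both models obtain the same banker with probability at least $1-3\varepsilon$.

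In the closing, given a common banker, each model fails with probability at most $\varepsilon$, by Eq. 7. Their sets of tickets differ with probability at most $2\delta2^{L_0}\le\varepsilon$. Outside these events, merging the tickets gives both models the same survivor, and it holds at least $1-3\varepsilon$. An account wins the last merge with probability equal to its balance. Thus, the closing produces equal outputs with probability at least $1-9\varepsilon$.

Each phase uses fresh noise, so these bounds multiply with those in Eq. 10. Since $L$ halves from one phase to the next,

$$P[X_p=X_q]\ge(1-13\varepsilon)\exp\big(-2C_2\delta L_1-4C_2\sqrt{\delta L_1}\big).$$

Using $4C_2\sqrt x\le\varepsilon+4C_2^2x/\varepsilon$ and $L_1\le8L_0\log_2m$, this is at least $(1-14\varepsilon)m^{-C\delta}$, where $C$ depends only on $\varepsilon$.

For $\delta_0<\delta\le1/2$, Proposition 3 and the Cauchy–Schwarz inequality give

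$$P[X_p=X_q]\ge\sum_i\min\{p_i,q_i\}^2\ge\frac1{4m}\ge m^{-3\delta/\delta_0}.$$

Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof. ∎

### C.5 Proof of Proposition 5

Let $\hat p$ and $\hat q$ be the empirical distributions. Since $\mathbb E\hat p=p$, the output has the correct distribution. Given the $m$ runs, faithfulness makes the margin equal to $M_{\rm ind}(\hat p,\hat q,R)$. This is an average over $m^2$ pairs of responses, of which $m(m-1)$ use independent seeds. Hence, the bias is at most $2/m$.

The distance $\mathrm{TV}(\hat p,\hat q)$ is at most the fraction of runs that disagree, and this fraction has mean $\delta'$. If $\delta'\le\varepsilon/2$, Markov's inequality and Proposition 4 give agreement at least $(1-\varepsilon)^2m^{-C\delta'/\varepsilon}$. Otherwise, Proposition 3 gives agreement at least

$$\mathbb E\sum_i\hat p_i\hat q_i\ge\frac{1-\delta'}{m}\ge m^{-3}\ge m^{-6\delta'/\varepsilon}.$$

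Replacing $\varepsilon$ by $\varepsilon/2$ and enlarging $C$ completes the proof. ∎

### C.6 Proof of Proposition 6

The upper bound is Proposition 2. If $\eta\le1/N$, the lower bound is Proposition 4 with $m=N$. Otherwise, apply Proposition 5 to the Gumbel-Max sampler over responses, with $m=\lceil2/\eta\rceil\le\eta^{-3}$. By Eq. 1, we have $\delta'\le\min\{2\delta,2/3\}$. The resulting sampler has bias at most $\eta$ and agreement at least $(1-\varepsilon)\eta^{6C\delta}$. In both cases, the sampler does not depend on $\delta$. ∎
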